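\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{T_{\mathrm r}}
\newcommand{\Ts}{T_{\mathrm s}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\Fo}{F^{\circ}}
\allowdisplaybreaks

\title{Lower Bounds for Distributed Nash Equilibrium Seeking\\
in Restricted Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the number of communication rounds that $n$ players with scalar actions need to get within $\eps$ of the Nash equilibrium of a restricted strongly monotone game. Players know their own costs, compute without restriction, and send arbitrary $M$-bit messages. Let $\gamma\ge4$ be the ratio of the Lipschitz constant of the partial gradients to the monotonicity constant, and let $b=\log(nM\log(1/\eps))$. For small $\eps$ and large $n/b^2$, every protocol needs $\Omega(D\min\{\gamma\sqrt n,\,n/b^2\}\log(1/\eps))$ rounds on a class of graphs of diameter $D$ that includes complete graphs, paths, cycles and square grids. For $\gamma\le\sqrt n/b^2$, the extragradient method with flooding attains this bound up to a constant, with messages of $O(n\log n)$ bits. In contrast, strongly monotone games can be solved in $O(D\sqrt{\gamma n}\log(\gamma n)\log(1/\eps))$ rounds with messages of polynomial length. Thus, in this model, restricted strong monotonicity is polynomially more expensive than strong monotonicity.
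\end{abstract}

\section{Introduction}\label{sec:intro}

In a game played over a network, each cost depends on the whole joint action, while each player can talk only to its neighbors. The basic measure of a procedure that seeks a Nash equilibrium is then its number of communication rounds. Geometric rates are usually stated in terms of the number of players $n$ and the ratio $\gamma=L/\mu$, where $L$ is a Lipschitz constant of each player's partial gradient and $\mu$ is the monotonicity constant of the pseudo-gradient. The proofs often need strong monotonicity only between an arbitrary point and the equilibrium. This weaker property is called \emph{restricted strong monotonicity}. For centralized methods such as operator extrapolation \cite{KLL}, it yields the same rate as strong monotonicity.

Distributed rates have been improved several times, by gradient and by proximal methods \cite{TSN,BBG,TN}. For restricted strongly monotone games with scalar actions, Tatarenko and Nedi\'c \cite{TN} reach accuracy $\eps$ in $O(\gamma^2n^2\log(1/\eps))$ rounds, where the dependence on the graph is suppressed. They compare this with earlier bounds of order $\gamma^6n^6\log(1/\eps)$ and $\gamma^4n^3\log(1/\eps)$, and they name lower bounds as a direction for future work.

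The available lower bounds do not show where these improvements must stop. Those for smooth monotone problems count oracle calls \cite{OX,Dia}. Their distributed versions \cite{Kov,LRS}, like the bounds for minimization in \cite{AS,Sca}, confine the iterates to a span of previously computed vectors. Among them, the work of Luo, Rodomanov and Stich \cite{LRS} is closest to our setting, since it splits the variables between two agents. Censor and Shehu \cite{CS} need no span condition, but allow one delayed query per round and let the dimension grow with the horizon. In the games of \cite{TN}, by contrast, the dimension equals $n$ for every accuracy, and the Lipschitz condition is imposed player by player. Moreover, a player who knows its cost is not limited to gradient queries. Affine examples are then useless, because the players can announce their coefficients. Communication bounds for players who know their costs exist for general games and fixed point problems \cite{HM,RW,BR}, but they impose no monotonicity.

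We prove a lower bound for all randomized protocols with $M$-bit messages. Put $b=\log(nM\log(1/\eps))$, and let the graph contain two groups of $N$ players at distance $\Delta$. If $\gamma\ge4$, $\eps$ is below an absolute constant, and $N/b^2$ is above one, then restricted strongly monotone games with scalar actions require
\[
\Omega\left(\Delta\min\left\{\gamma\sqrt N,\ N/b^2\right\}\log(1/\eps)\right)
\]
rounds (Theorem~\ref{th:lower}). Suppose that $N$ is of order $n$, that $\Delta$ is of the order of the diameter $D$, and that a message can carry $n$ numbers of logarithmic precision. Then the complexity is $\Theta(D\gamma\sqrt n\log(1/\eps))$ for $\gamma\le\sqrt n/b^2$. For larger $\gamma$ it is $Dn\log(1/\eps)$ up to the factors $b^2$ and $\log(\gamma n)$ (Corollary~\ref{cor:tight}). The upper bounds in this statement come from classical methods.

We also show that no family of strongly monotone games can give this lower bound. With unrestricted local computation and messages of polynomial length, such games can be solved in $O(D\sqrt{\gamma n}\log(\gamma n)\log(1/\eps))$ rounds (Theorem~\ref{th:strong}). For $\gamma$ near $\sqrt n$, the two classes are thus separated by a factor of nearly $n^{1/4}$ (Corollary~\ref{cor:sep}). We are not aware of an earlier separation between them.

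Several ingredients are borrowed. We reduce from pointer chasing \cite{NW}, which was used for round bounds in networks in \cite{NDP}. Hiding a path in a Lipschitz vector field goes back to \cite{HPV}, and error-correcting codes serve this purpose in \cite{BR}. Reusing coordinates at decreasing scales is an idea from \cite{NY}. Theorem~\ref{th:strong} uses local models of a Gaussian smoothing, as in \cite{BJLLS}. The new ingredient is the hard game. It places up to order $n/b^2$ pointers per scale in $n$ coordinates. It is restricted strongly monotone on all of $\R^n$, although no player knows where the equilibrium is. Finally, each of its partial gradients has a Lipschitz constant about $\sqrt n$ times smaller than the number of pointers per scale.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. The Euclidean norm is $\|\cdot\|$, and $\mathcal P_Y$ is the Euclidean projection on $Y$. A point $x\in Y$ solves $\mathrm{VI}(F,Y)$ if $\ip{F(x)}{y-x}\ge0$ for all $y\in Y$. The letters $c$ and $C$ stand for positive absolute constants, which may differ between statements. The constants in asymptotic notation are absolute as well.

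\section{Games and Communication Protocols}

Player $i\in[n]$, where $n\ge2$, has a cost $J_i:\R^n\to\R$ and an action set $\Om_i\subset\R$. We put $\Om=\Om_1\times\dots\times\Om_n$ and $F_i=\partial J_i/\partial x_i$. The mapping $F=(F_1,\dots,F_n)$ is the pseudo-gradient.

\begin{assumption}\label{as:convex}
Each $\Om_i$ is a closed interval of positive length with $0\in\Om_i\subseteq[-1,1]$. Each $J_i$ is convex and continuously differentiable in $x_i$. The game has a Nash equilibrium $x^*$ with $\|x^*\|\le1$.
\end{assumption}

The last condition normalizes the distance from the starting point $0$. The Nash equilibria are exactly the solutions of $\mathrm{VI}(F,\Om)$ \cite{FP}.

\begin{assumption}\label{as:lip}
$|F_i(x)-F_i(y)|\le L\|x-y\|$ for all $i\in[n]$ and $x,y\in\R^n$.
\end{assumption}

Given $\mu>0$, the game is \emph{restricted strongly monotone} if
\begin{equation}\label{eq:rsm}
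\ip{F(x)-F(x^*)}{x-x^*}\ge\mu\|x-x^*\|^2\qquad\text{for all }x\in\R^n.
\end{equation}
It is \emph{strongly monotone} if \eqref{eq:rsm} holds with every $y\in\R^n$ in place of $x^*$. In both cases the equilibrium is unique and $\gamma=L/\mu\ge1$.

\begin{remark}
The constant $L$ agrees with that of \cite{TN} up to a factor $\sqrt2$. It bounds each component of $F$. The mapping $F$ itself is in general only $\sqrt nL$-Lipschitz, as $F_i(x)=Ln^{-1/2}\sum_jx_j$ shows. Centralized rates must therefore be read with $\gamma\sqrt n$ as the condition number. (The text after Assumption~3 in \cite{TN} assigns the constant $L$ to $F$. That constant is valid for the extended mapping of Lemma~1 there, on which the rate analysis rests.)
\end{remark}

The players are the nodes of a connected undirected graph of diameter $D$. The graph, the set $\Om$ and the numbers $L,\mu,\eps$ are public. Only player $i$ knows $J_i$.

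\begin{definition}
In each round of a \emph{protocol}, every player sends a string of $M$ bits to each neighbor. The string is an arbitrary function of the player's cost, of the messages it received in earlier rounds, and of a shared random seed. After the last round, player $i$ outputs a number $\hat x_i$ determined by its cost, its received messages and the seed.

We denote by $\Tr(\eps)$ the least number of rounds of a protocol that achieves $\|\hat x-x^*\|\le\eps$ with probability at least $2/3$ in every restricted strongly monotone game satisfying Assumptions~\ref{as:convex} and~\ref{as:lip}. The same quantity for strongly monotone games is $\Ts(\eps)$.
\end{definition}

Throughout, $\eps\le1/2$ and
\begin{equation}\label{eq:b}
b=\log\big(nM\log(1/\eps)\big).
\end{equation}

\begin{remark}
Some limit on the messages is necessary, since otherwise the players could exchange their costs in $D$ rounds. The limit is mild because $M$ enters only through $b$. For example, take the method of \cite{TN}, started at zero with the parameters of Theorem~2 there. Its estimates stay in $[-1,1]$, and an iteration is Lipschitz in the state with an absolute constant. Hence $O(T+\log(n/\eps))$ bits per entry reproduce $T$ iterations to within $\eps$.
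\end{remark}

\section{Development of the Hard Game}\label{sec:game}

The equilibrium will encode a chain of pointers whose tables belong alternately to two groups of players. Every joint action $x$ is decoded into a word by a public rule. Where the decoding first becomes unreliable, the owner of the next table pushes $x$ toward the symbol that the table prescribes. This push may be harmful if the word is already wrong. In that case one of the groups sees a violation of its own tables and applies a stronger, correcting push.

\subsection{One Pointer}

Fix an integer $\ell\ge16$, and put $d=\ell^2$, $B=2^\ell$ and $r=1/32$. We use the following standard property of random codes, proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
There are unit vectors $v_1,\dots,v_B\in\{\pm1/\ell\}^d$ such that
\begin{enumerate}
\item[(a)] $|\ip{v_s}{v_{s'}}|\le1/2$ for $s\ne s'$;
\item[(b)] $\sum_{s\in I}\ip{v_s}{y}^2\le64\|y\|^2$ for all $y\in\R^d$ and all $I\subseteq[B]$ with $|I|\le\ell$.
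\end{enumerate}
\end{lemma}

We measure closeness to a codeword by the seminorm $\nu(y)=\max_s|\ip{v_s}{y}|$. It satisfies $\nu(y)\le\|y\|$, and $\nu(v_s-v_{s'})\ge1/2$ for $s\neq s'$. The next lemma supplies the push. Each of its coordinates varies only at rate $O(d^{-1/2})$. This is why the term $\gamma\sqrt N$ of the lower bound does not depend on the message length.

\begin{lemma}\label{lem:field}
There are an absolute constant $A\ge32$ and a mapping $\Phi:\R^d\to\R^d$ such that, for all $y,y'\in\R^d$,
\[
\|\Phi(y)\|_\infty\le\frac A\ell,\qquad
\|\Phi(y)-\Phi(y')\|_\infty\le\frac A\ell\|y-y'\|,\qquad
\ip{\Phi(y)}{y}\ge0,
\]
and $\ip{\Phi(y)}{y}\ge2$ whenever $\nu(y)\ge r$. In particular, $\|\Phi(y)\|\le A$.
\end{lemma}

\begin{proof}
Let $\eta=r^2/4096$, let $\tilde y$ be the projection of $y$ on $[-1,1]^d$, and put
\[
\psi(y)=\frac{\ip{\tilde y}{y}}{\eta\ell}=\frac1{\eta\ell}\sum_{j=1}^d\min\{y_j^2,|y_j|\},\qquad
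\chi(y)=\mathcal P_{[0,1]}\big(2-\psi(y)\big).
\]
Both functions are $(2/\eta)$-Lipschitz, because $\|\cdot\|_1\le\ell\|\cdot\|$ on $\R^d$. Define $\alpha(y)\in\R^B$ by
\[
\alpha_s(y)=\operatorname{sign}\ip{v_s}{y}\cdot\max\{|\ip{v_s}{y}|-r/2,\,0\},
\]
and let $\beta(y)$ be the projection of $2\alpha(y)/r$ on the Euclidean unit ball. We take
\[
\Phi(y)=\frac{2\tilde y}{\eta\ell}+\frac4r\,\chi(y)U(y),\qquad
U(y)=\sum_s\beta_s(y)|\beta_s(y)|\,v_s .
\]
Since $\|U\|_\infty\le\|\beta\|^2/\ell\le1/\ell$, the first bound holds. Moreover, $\ip{U(y)}{y}\ge(r/2)\|\beta(y)\|^2$, so
\[
\ip{\Phi(y)}{y}\ge2\psi(y)+2\chi(y)\|\beta(y)\|^2\ge0 .
\]
If $\nu(y)\ge r$, then $\|\beta(y)\|=1$. As either $\psi(y)\ge1$ or $\chi(y)=1$, we get $\ip{\Phi(y)}{y}\ge2$.

It remains to prove the Lipschitz bound. Let $\psi(y)<3$. Write $y=y^{(1)}+y^{(2)}$, where $y^{(1)}$ keeps the entries of modulus at most 1. Then $\|y^{(1)}\|^2<3\eta\ell$ and $\|y^{(2)}\|_1<3\eta\ell$. The second inequality gives $\nu(y^{(2)})\le3\eta\le r/4$. Hence $|\ip{v_s}{y}|\ge r/2$ implies $|\ip{v_s}{y^{(1)}}|\ge r/4$. If there were $\ell$ such indices, Lemma~\ref{lem:code}(b) would give $\ell r^2/16\le192\eta\ell$, which is false.

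Thus, in a neighborhood of $y$, the vector $\alpha$ is supported on a fixed set of fewer than $\ell$ indices. By Lemma~\ref{lem:code}(b), it is $8$-Lipschitz there. For $\beta,\beta'$ in the unit ball,
\[
\sum_s\big|\beta_s|\beta_s|-\beta'_s|\beta'_s|\big|
\le\sum_s(|\beta_s|+|\beta'_s|)|\beta_s-\beta'_s|\le2\|\beta-\beta'\| .
\]
So each coordinate of $\ell U$ is locally $(32/r)$-Lipschitz on $\{\psi<3\}$. On $\{\psi>2\}$ we have $\chi U=0$. These two open sets cover $\R^d$. Therefore each coordinate of $\ell\Phi$ is locally, and hence globally, Lipschitz with an absolute constant.
\end{proof}

From now on, $\delta=1/(2A)$ and $H=64+80A$. Note that $2\delta\le r$.

\subsection{A Chain of Pointers}

Let $V_0$ and $V_1$ be disjoint sets of $N\ge2d$ players each. Let $m$ be the largest power of two with $md\le N$, and fix $md$ players in each set. Let $h_1,\dots,h_m\in\{\pm m^{-1/2}\}^m$ be the orthonormal columns of a normalized Hadamard matrix, and let $k\in[2,m]$ be an even integer.

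For $j\in[k]$, define $E_j:\R^d\to\R^n$ as follows. The vector $E_jy$ equals $h_j\otimes y$ on the chosen players of $V_{j\bmod2}$ and is zero elsewhere. The maps $E_j$ are isometries with mutually orthogonal ranges. We call $E_j^{\mathsf T}x$ the $j$th \emph{block} of $x$. With $\omega=(md)^{-1/2}\le\sqrt{2/N}$, we have
\begin{equation}\label{eq:flat}
\|E_jy\|_\infty=\omega\ell\|y\|_\infty .
\end{equation}
The orthogonal projector $\Pi=\sum_{j=1}^kE_jE_j^{\mathsf T}$ has diagonal entries at most $k/(2m)\le1/2$.

The chain has $K=kS$ stages, where $S\ge1$ is the number of scales. For $t\in[K]$, extend $E_t$ with period $k$ and put $\rho_t=\delta^{\lfloor(t-1)/k\rfloor}$. Stage $t$ has a table $f_t:[B]\to[B]$, which belongs to $V_{t\bmod2}$. The pointers and the point encoding them are
\begin{equation}\label{eq:chain}
s_0=1,\qquad s_t=f_t(s_{t-1}),\qquad \xo=\sum_{t=1}^K\rho_tE_tv_{s_t}.
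\end{equation}

\emph{Decoding.} Given $x\in\R^n$, put $w_0=1$ and $\bar x_0=0$. For $t=1,\dots,K$, define
\begin{align*}
y_t&=\rho_t^{-1}E_t^{\mathsf T}(x-\bar x_{t-1}), &
w_t&=\text{the least minimizer of } s\mapsto\nu(y_t-v_s),\\
\bar x_t&=\bar x_{t-1}+\rho_tE_tv_{w_t}, &
a_t&=\mathcal P_{[0,1]}\big(\nu(y_t-v_{w_t})/r-1\big).
\end{align*}
The number $a_t$ measures how unreliable the symbol $w_t$ is. With $a_{K+1}=1$, let
\[
\pi_t=\prod_{u=1}^t(1-a_u^2),\qquad p_t=\pi_ta_{t+1}^2,\qquad t=0,\dots,K .
\]
The weights $p_t$ are nonnegative and sum to one. None of these quantities depends on the tables.

\emph{The pseudo-gradient.} Call stage $u$ a \emph{violation} if $w_u\ne f_u(w_{u-1})$. Let $I_t$ consist of the first odd violation and the first even violation in $[t]$, as far as they exist. For $t=0,\dots,K$, put
\begin{equation}\label{eq:Psi}
\Psi_t=-2\bar x_t+4k\rho_{t+1}E_{t+1}\Phi\big(y_{t+1}-v_{f_{t+1}(w_t)}\big)+Hk\sum_{u\in I_t}\rho_uE_uv_{w_u},
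\end{equation}
where the middle term is omitted for $t=K$. Finally, let
\begin{equation}\label{eq:F}
G(x)=\sum_{t=0}^Kp_t\Psi_t,\qquad \Fo(x)=2x+G(x)+2\Lambda(x-\Pi x),
\end{equation}
where $\Lambda=C_1k\omega$ and $C_1=4A+3(4+8A+2H)/r$.

\section{Analysis}

The main technical result says that $\Fo$ is the pseudo-gradient of an admissible game.

\begin{proposition}\label{prop:game}
For every choice of the tables, the following hold.
\begin{enumerate}
\item[(a)] The function $\Fo_i$ depends only on the odd tables if $i\in V_1$, only on the even tables if $i\in V_0$, and on no table otherwise.
\item[(b)] Each $\Fo_i$ is $(2+3\Lambda)$-Lipschitz and is increasing in $x_i$.
\item[(c)] $\|\xo\|\le2\sqrt k$, $\Fo(\xo)=0$, and $\ip{\Fo(x)}{x-\xo}\ge\|x-\xo\|^2$ for all $x\in\R^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $k$ is even, the range of $E_t$ is supported on $V_{t\bmod2}$. The middle term of \eqref{eq:Psi} uses only $f_{t+1}$. The first violation of a given parity is determined by $x$ and the tables of that parity. This proves (a).

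(b) We show that each coordinate of $G$ is $\Lambda$-Lipschitz. This suffices for the following reasons. The rows of the projector $\mathrm{Id}-\Pi$ have norm at most 1, which gives the constant $2+3\Lambda$. Its diagonal entries are at least $1/2$, so the slope of $\Fo_i$ in $x_i$ is at least $2-\Lambda+\Lambda=2$.

From \eqref{eq:flat}, Lemma~\ref{lem:field} and $\sum_{u\ge t}\rho_u\le2k\rho_t$, we obtain at every point
\begin{equation}\label{eq:jump}
\|\Psi_u-\Psi_{t-1}\|_\infty\le(4+8A+2H)\,k\omega\rho_t,\qquad1\le t\le u\le K .
\end{equation}
Here we used that $I_{t-1}=I_u\cap[t-1]$.

Fix $x$, and let $\tau\in\{0,\dots,K\}$ be the largest index with $a_1,\dots,a_\tau<1$. Then $\pi_t=p_t=0$ for $t>\tau$. Let primes denote the quantities at $x'=x+\xi$. For $t\le\tau$ we have $\nu(y_t-v_{w_t})<2r$, while $\nu(y_t-v_s)>1/2-2r$ for $s\ne w_t$. By induction on $t$, it follows that $w'_t=w_t$ for all $t\le\tau$ when $\xi$ is small. For such $\xi$ and for $t\le\min\{\tau+1,K\}$,
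\begin{equation}\label{eq:local}
y'_t-y_t=\rho_t^{-1}E_t^{\mathsf T}\xi,\qquad |a'_t-a_t|\le\frac{\|E_t^{\mathsf T}\xi\|}{r\rho_t}.
\end{equation}
We split
\[
G(x')-G(x)=\sum_{t\le\tau}p_t(\Psi'_t-\Psi_t)+\sum_{t=0}^K(p'_t-p_t)\Psi'_t .
\]
In the first sum only the argument of $\Phi$ changes. Its $\infty$-norm is therefore at most $4Ak\omega\|\xi\|$.

For the second sum, replace $a_t$ by $a'_t$ in the expression $\sum_up_u\Psi'_u$, one index at a time, in the order $t=K,\dots,1$. Step $t$ changes the expression by
\[
\pi_{t-1}\big((a'_t)^2-a_t^2\big)(\Psi'_{t-1}-Z_t),
\]
where $Z_t$ is a convex combination of $\Psi'_t,\dots,\Psi'_K$. The change is zero for $t>\tau+1$. By \eqref{eq:jump} and \eqref{eq:local}, the $\infty$-norm of the second sum is at most
\begin{equation}\label{eq:second}
\frac2r(4+8A+2H)\,k\omega\sum_{t\le\min\{\tau+1,K\}}\pi_{t-1}a_t\|E_t^{\mathsf T}\xi\|+o(\|\xi\|).
\end{equation}
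If $t+k\le\tau$, then $y_t-v_{w_t}=\delta y_{t+k}$ and $\nu(y_{t+k})\le1+2r\le2$. Hence $\nu(y_t-v_{w_t})\le2\delta\le r$, that is, $a_t=0$. So only the stages $\tau-k+1,\dots,\tau+1$ contribute to \eqref{eq:second}, and each block occurs at most twice among them. Since $\sum_t\pi_{t-1}^2a_t^2\le\sum_tp_{t-1}\le1$, the Cauchy--Schwarz inequality bounds the sum in \eqref{eq:second} by $\sqrt2\|\xi\|$. We conclude that
\[
\limsup_{\xi\to0}\frac{\|G(x+\xi)-G(x)\|_\infty}{\|\xi\|}\le\Lambda\qquad\text{for every }x\in\R^n.
\]
Applied along segments, this gives the global Lipschitz bound.

(c) Every block of a sum $\sum_{t=u}^{u'}\rho_tE_tv_{j_t}$ has norm at most $\rho_u/(1-\delta)\le2\rho_u$, whatever the symbols $j_t$ are. We refer to this as the \emph{tail bound}. It gives $\|\xo\|\le2\sqrt k$. Put $e_t=\sum_{q\ge1,\,t+qk\le K}\delta^qv_{s_{t+qk}}$, so that $\|e_t\|\le2\delta$. By the definition of $y_t$,
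\begin{equation}\label{eq:block}
E_t^{\mathsf T}(x-\xo)=\rho_t(y_t-v_{s_t}-e_t)\qquad\text{if }w_u=s_u\text{ for all }u\le t-k .
\end{equation}
At $x=\xo$, induction with \eqref{eq:block} gives $w_t=s_t$ and $a_t=0$ for all $t\le K$. Then $G(\xo)=\Psi_K=-2\xo$. Since $\Pi\xo=\xo$, we get $\Fo(\xo)=0$.

Now let $x$ be arbitrary. We have $\ip{x-\Pi x}{x-\xo}=\|x-\Pi x\|^2\ge0$ and
\[
2\ip{x-\bar x_t}{x-\xo}\ge\|x-\xo\|^2-\|\bar x_t-\xo\|^2 .
\]
It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\ip{\Psi_t+2\bar x_t}{x-\xo}\ge\|\bar x_t-\xo\|^2\qquad\text{whenever }p_t>0 .
\end{equation}
Fix such a $t$. As $a_1,\dots,a_t<1$, we have
\begin{equation}\label{eq:corr}
\ip{v_{w_u}}{y_u}\ge1-2r\qquad\text{for all }u\in[t].
\end{equation}
If $t<K$, put $z=y_{t+1}-v_{f_{t+1}(w_t)}$. Since $a_{t+1}>0$, we have $\nu(z)\ge r$.

\emph{Case 1: $w_u=s_u$ for all $u\le t$.} Then $I_t$ is empty. For $t=K$, both sides of \eqref{eq:goal} vanish. For $t<K$ we have $f_{t+1}(w_t)=s_{t+1}$. By \eqref{eq:block} and Lemma~\ref{lem:field}, the left-hand side of \eqref{eq:goal} is
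\[
4k\rho_{t+1}^2\ip{\Phi(z)}{z-e_{t+1}}\ge4k\rho_{t+1}^2(2-2A\delta)=4k\rho_{t+1}^2 .
\]
By the tail bound, the right-hand side is at most $4k\rho_{t+1}^2$.

\emph{Case 2: there is a first $u\le t$ with $w_u\ne s_u$.} Then $u$ is the first violation, so $u\in I_t$. The tail bound gives
\begin{equation}\label{eq:tail}
\|E_j^{\mathsf T}(\bar x_q-\xo)\|\le4\rho_u\qquad\text{for all }j\text{ and all }q\ge u-1 .
\end{equation}
In particular, $\|\bar x_t-\xo\|^2\le16k\rho_u^2$. If $t<K$, then
\[
E_{t+1}^{\mathsf T}(x-\xo)=\rho_{t+1}z+\rho_{t+1}v_{f_{t+1}(w_t)}+E_{t+1}^{\mathsf T}(\bar x_t-\xo).
\]
Since $\ip{\Phi(z)}{z}\ge0$ and $\|\Phi(z)\|\le A$, the middle term of \eqref{eq:Psi} contributes at least $-20Ak\rho_u^2$ to the left-hand side of \eqref{eq:goal}.

We turn to the sum over $I_t$. By \eqref{eq:block}, \eqref{eq:corr} and Lemma~\ref{lem:code}(a),
\[
\ip{\rho_uE_uv_{w_u}}{x-\xo}\ge\rho_u^2\big(1-2r-\tfrac12-2\delta\big)\ge\big(\tfrac12-3r\big)\rho_u^2 .
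\]
The set $I_t$ may contain one more stage $q$, and then $q>u$. If $q<u+k$, then \eqref{eq:block} applies to $q$, and
\[
\ip{\rho_qE_qv_{w_q}}{x-\xo}\ge\rho_q^2(1-2r-1-2\delta)\ge-3r\rho_u^2 .
\]
If $q\ge u+k$, then $\rho_q\le\delta\rho_u$. We write $E_q^{\mathsf T}(x-\xo)=\rho_qy_q+E_q^{\mathsf T}(\bar x_{q-1}-\xo)$. By \eqref{eq:corr} and \eqref{eq:tail}, the same inner product is at least $-4\delta\rho_u^2\ge-3r\rho_u^2$.

Since $1/2-6r\ge1/4$, the left-hand side of \eqref{eq:goal} is at least $(H/4-20A)k\rho_u^2=16k\rho_u^2$. This proves \eqref{eq:goal}.
\end{proof}

We also need a version of the pointer chasing bound of Nisan and Wigderson \cite{NW}. Appendix~\ref{app:pointer} proves the form used here.

\begin{lemma}\label{lem:pointer}
Let $f_1,\dots,f_K:[B]\to[B]$ be independent and uniformly random, where $B=2^\ell$. One party holds the odd tables and another holds the even tables. In each of $P$ phases of a deterministic protocol, they simultaneously send each other $Q\ge\ell$ bits. If $P+2\le t\le K$, then a guess of $s_t$ made by either party after these phases is correct with probability at most $1/B+\sqrt{2K^3Q/B}$.
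\end{lemma}

\subsection{Restricted Strongly Monotone Case}

We can now state the main result.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C,\eps_0>0$ with the following property. Let the graph contain two sets of $N$ players each at distance $\Delta\ge1$ from one another. Let $\gamma\ge4$, $\eps\le\eps_0$ and $N\ge Cb^2$, with $b$ given by \eqref{eq:b}. Then
\[
\Tr(\eps)\ge c\,\Delta\min\left\{\gamma\sqrt N,\ \frac N{b^2}\right\}\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
\emph{The games.} Call the two sets $V_0$ and $V_1$. In the construction of Section~\ref{sec:game}, take $\ell=\lceil6b\rceil+16\le23b$, and let $k$ be the largest even integer not exceeding $\min\{m,\gamma/(6C_1\omega)\}$. Recall that $m>N/(2\ell^2)$ and $1/\omega\ge\sqrt{N/2}$. For $C$ large enough, we thus have $k\ge2$ and
\begin{equation}\label{eq:k}
k=\Omega\big(\min\{\gamma\sqrt N,\,N/b^2\}\big),\qquad 2+3\Lambda\le2+\gamma/2\le\gamma .
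\end{equation}
Put $\eps_0=\delta/32$, and let $S$ be the largest integer with $\delta^{S-1}\ge32\eps$. Then $2\le S\le\log(1/\eps)$, $S-1=\Omega(\log(1/\eps))$ and $\rho_K\ge32\eps$. Define
\[
\Om_i=[-1,1],\qquad F(x)=\frac{\mu}{2\sqrt k}\Fo(2\sqrt k\,x),\qquad J_i(x)=\int_0^{x_i}F_i(\zeta,x_{-i})\,d\zeta ,
\]
where $x_{-i}$ denotes the actions of the other players. By Proposition~\ref{prop:game} and \eqref{eq:k}, this game satisfies Assumptions~\ref{as:convex} and~\ref{as:lip} and inequality \eqref{eq:rsm}, with $x^*=\xo/(2\sqrt k)$.

Draw the tables uniformly at random, and consider a protocol as in the definition of $\Tr(\eps)$, with $T$ rounds. By averaging, we can fix its seed so that it succeeds with probability at least $2/3$ over the tables.

\emph{Simulation by two parties.} By Proposition~\ref{prop:game}(a), the holder of the odd tables knows the cost of every player outside $V_0$. Likewise, the holder of the even tables knows every cost outside $V_1$. Divide the rounds into $P=\lceil T/\Delta\rceil$ phases of at most $\Delta$ rounds.

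Suppose that both parties know all messages sent before some phase. By induction on $q$, the first party can compute the messages sent in round $q$ of this phase by all players at distance at least $q$ from $V_0$. These include all messages sent by $V_1$ during the phase. Similarly, the second party can compute all messages sent by $V_0$. The parties exchange these lists, using $Q=n^3M\ge\ell$ bits each. Both can then compute all remaining messages of the phase. After $P$ phases, each party knows the outputs of its own group.

\emph{Recovery of the pointers.} Block $j$ of $\xo$ equals $\sum_{q=0}^{S-1}\delta^qv_{s_{j+qk}}$. Since $\|v_s-v_{s'}\|\ge1$ for $s\ne s'$, two such sums with different symbol strings are at distance at least $(1-4\delta)\rho_K\ge\rho_K/2$. The owner of block $j$ knows block $j$ of $2\sqrt k\,\hat x$. By taking the nearest sum, it recovers $s_{K-k+j}$ whenever the error in this block is below $\rho_K/4$.

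If the protocol succeeds, then $\|2\sqrt k\,\hat x-\xo\|^2\le4k\eps^2\le k\rho_K^2/256$. In that event at most $k/16$ blocks have an error of $\rho_K/4$ or more. Hence there is a stage $t>K-k$ for which $s_t$ is guessed with probability at least $\frac23\cdot\frac{15}{16}>\frac12$.

On the other hand, $K\le n\log(1/\eps)\le2^b$, $Q\le2^{3b}$ and $B\ge2^{6b+16}$. So the bound of Lemma~\ref{lem:pointer} is below $1/2$, and we must have $P\ge t-1\ge k(S-1)$. As $k(S-1)\ge2$, it follows that
\[
T>\Delta(P-1)\ge\Delta k(S-1)/2 .
\]
Together with \eqref{eq:k}, this proves the theorem.
\end{proof}

To see how sharp the theorem is, we run two classical methods by \emph{flooding}: in $D$ rounds, a string from every player is forwarded to all others. The methods are extragradient \cite{Kor} and center of gravity (see \cite{NY}). Only the rounding of the messages needs to be checked, which is done in Appendix~\ref{app:upper}.

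\begin{proposition}\label{prop:upper}
On every connected graph, if $M\ge Cn\log(\gamma n)$, then
\[
\Tr(\eps)=O\big(D\min\{\gamma\sqrt n,\ n\log(\gamma n)\}\log(1/\eps)\big).
\]
\end{proposition}

Call a graph \emph{balanced} if it contains two disjoint sets of at least $n/8$ players at distance at least $D/8$. Complete graphs, stars, paths, cycles, square grids and perfect binary trees are balanced. Theorem~\ref{th:lower} and Proposition~\ref{prop:upper} give the following result.

\begin{corollary}\label{cor:tight}
Let the graph be balanced, $\gamma\ge4$, $\eps\le\eps_0$, $n\ge Cb^2$ and $M\ge Cn\log(\gamma n)$. Then
\[
c\min\left\{\gamma\sqrt n,\frac n{b^2}\right\}\le\frac{\Tr(\eps)}{D\log(1/\eps)}\le C\min\left\{\gamma\sqrt n,\ n\log(\gamma n)\right\}.
\]
In particular, $\Tr(\eps)=\Theta\big(D\gamma\sqrt n\log(1/\eps)\big)$ if $\gamma\le\sqrt n/b^2$.
\end{corollary}

\begin{remark}
If $M$ and $\log(1/\eps)$ are polynomial in $n$, then $b$ is of order $\log n$. On the complete graph, and in the range $4\le\gamma\le\sqrt n/b^2$, the factor $\gamma^2n^2$ of \cite{TN} can thus be lowered to $\gamma\sqrt n$ and no further. The optimal protocol sends $n$ numbers per message, as the method of \cite{TN} does. Proximal steps, best responses or higher derivatives can gain only a constant factor over it. For $\gamma=4$ and fixed $\eps$, this stays true with messages of up to $2^{cn^{1/4}}$ bits.
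\end{remark}

\subsection{Strongly Monotone Case}

We now show that the dependence on $\gamma$ improves when strong monotonicity holds between all pairs of points. We begin with a normalization, which is also used in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:restart}
Consider either class of games. Suppose that a deterministic protocol with $T$ rounds makes all players agree on a point $z\in\Om$ with $\|z-x^*\|\le1/2$, in every game of the class with $\|F(0)\|_\infty\le L$. Then accuracy $\eps$ can be reached in every game of the class in $T\lceil\log(1/\eps)\rceil$ rounds, with the same message length.
\end{lemma}

\begin{proof}
If $F_i(0)>L$, then $F_i(x^*)>0$, so $x_i^*$ is the left endpoint of $\Om_i$. Player $i$ subtracts the constant $F_i(0)-L$ from $F_i$. Afterwards $F_i(x^*)\ge0$, so $x^*$ is still the equilibrium. The case $F_i(0)<-L$ is symmetric. Constant shifts affect neither Assumption~\ref{as:lip} nor monotonicity.

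Once $z$ is found, the players pass to the mapping $2F(z+x/2)$ on the set $2(\Om-z)\cap[-1,1]^n$. This is a game of the same class, with equilibrium $2(x^*-z)$. They repeat the procedure $\lceil\log(1/\eps)\rceil$ times.
\end{proof}

For $\sigma>0$ and a Lipschitz function or mapping $f$ on $\R^n$, let $f^\sigma(x)=\E f(x+\sigma g)$, where $g$ is a standard Gaussian vector. On a ball of radius $\sigma$, the function $f^\sigma$ has a short description. The proof combines the change of measure used in \cite{BJLLS} with the perceptron argument \cite{Nov}.

\begin{lemma}\label{lem:model}
Let $z\in\R^n$, $\sigma>0$ and $\zeta\in(0,1/2]$ be public. Every $L$-Lipschitz function $f:\R^n\to\R$ has an encoding of $O(n^2\zeta^{-2}\log(n/\zeta))$ bits that determines a continuous function $\hat f$ with
\[
|f^\sigma(x)-f(z)-\hat f(x)|\le\tfrac23\zeta L\sigma\qquad\text{whenever }\|x-z\|\le\sigma .
\]
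\end{lemma}

\begin{proof}
We work in the $L^2$ space of the standard Gaussian measure. Put
\[
\psi(g)=\frac{f(z+\sigma g)-f(z)}{L\sigma},\qquad \varphi_u(g)=e^{\ip ug-\|u\|^2/2}\quad\text{for }\|u\|\le1 .
\]
Then $\|\psi\|^2\le n$ and $f^\sigma(z+\sigma u)-f(z)=L\sigma\ip{\psi}{\varphi_u}$. Also $\ip{\varphi_u}{\varphi_{u'}}=e^{\ip u{u'}}$, so $\|\varphi_u\|^2\le e$. The derivative of $u\mapsto\varphi_u$ in a unit direction $v$ has squared norm $e^{\|u\|^2}(1+\ip uv^2)\le9$. Hence this map is $3$-Lipschitz on the unit ball.

Fix a public $\theta$-net of the unit ball with $\theta=\zeta/(9\sqrt n)$ and at most $(3/\theta)^n$ points. Start from $\hat\psi=0$. While some net point $u$ has $|\ip{\psi-\hat\psi}{\varphi_u}|>\zeta/3$, add $\pm(\zeta/9)\varphi_u$ to $\hat\psi$, with the sign of this inner product. Each step lowers $\|\psi-\hat\psi\|^2$ by at least $(6-e)\zeta^2/81\ge\zeta^2/27$. So there are at most $27n/\zeta^2$ steps. The encoding lists their points and signs.

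At the end, $|\ip{\psi-\hat\psi}{\varphi_u}|\le\zeta/3+3\theta\sqrt n=2\zeta/3$ on the whole ball. We take $\hat f(z+\sigma u)=L\sigma\ip{\hat\psi}{\varphi_u}$.
\end{proof}

\begin{theorem}\label{th:strong}
On every connected graph, if $M\ge C\gamma^2n^4\log(\gamma n)$, then
\[
\Ts(\eps)=O\big(D\sqrt{\gamma n}\,\log(\gamma n)\log(1/\eps)\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:restart}, we may assume $\|F(0)\|_\infty\le L$ and aim at accuracy $1/2$. Put $\sigma=1/(8\sqrt{\gamma n})$. The mapping $F^\sigma$ is an average of translates of $F$, so it is strongly monotone with constant $\mu$. Inequality \eqref{eq:rsm} alone would not give this. Let $x^\sigma$ solve $\mathrm{VI}(F^\sigma,\Om)$.

\emph{The bias.} Setting $g_i$ to zero changes $F_i(x+\sigma g)$ by at most $L\sigma|g_i|$ and makes it independent of $g_i$. Hence $\E[F_i(x+\sigma g)g_i]\le L\sigma$. It follows that
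\begin{align*}
\ip{F^\sigma(x)-F(x^*)}{x-x^*}
&=\E\ip{F(x+\sigma g)-F(x^*)}{x+\sigma g-x^*}-\sigma\E\ip{F(x+\sigma g)}{g}\\
&\ge\mu\|x-x^*\|^2-nL\sigma^2 .
\end{align*}
The left-hand side is nonpositive at $x=x^\sigma$. Thus $\|x^\sigma-x^*\|\le1/8$.

\emph{The Tikhonov path.} For $\lambda>0$, let $x_\lambda$ solve $\mathrm{VI}(F^\sigma+\lambda\,\mathrm{Id},\Om)$. Adding the variational inequalities for $x_\lambda$ and $x^\sigma$, and then those for $x_\lambda$ and $x_{\lambda'}$, gives
\[
\mu\|x_\lambda-x^\sigma\|^2\le\lambda\ip{x_\lambda}{x^\sigma-x_\lambda},\qquad
\lambda'\|x_{\lambda'}-x_\lambda\|^2\le(\lambda-\lambda')\ip{x_\lambda}{x_{\lambda'}-x_\lambda}.
\]
Therefore
\begin{equation}\label{eq:path}
\|x_\lambda\|\le\|x^\sigma\|\le2,\qquad\|x_\lambda-x^\sigma\|\le\frac{2\lambda}\mu,\qquad\|x_{\lambda'}-x_\lambda\|\le\frac{2|\lambda-\lambda'|}{\lambda'} .
\end{equation}
Testing the inequality for $x_\lambda$ at $0\in\Om$ also gives $\|x_\lambda\|\le\|F^\sigma(0)\|/\lambda\le2\sqrt nL/\lambda$.

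\emph{The protocol.} Let $\lambda_q=(4\sqrt nL/\sigma)(1+\sigma/4)^{-q}$. The players maintain a common point $z_q\in\Om$ with $\|z_q-x_{\lambda_q}\|\le\sigma/2$, starting from $z_0=0$. By \eqref{eq:path}, the point $x_{\lambda_{q+1}}$ lies in
\[
Y=\{x\in\Om:\|x-z_q\|\le\sigma\}.
\]
Put $\zeta=1/(2\gamma\sqrt n)$. Player $i$ floods the encoding of $F_i$ at $z_q$ from Lemma~\ref{lem:model}. It also floods the number $F_i(z_q)\in[-4L,4L]$, to accuracy $\zeta L\sigma/3$. All these strings together have $O(\gamma^2n^4\log(\gamma n))$ bits.

After $D$ rounds, everyone knows the same continuous mapping $\hat F$, and $\|\hat F-F^\sigma\|\le\sqrt n\,\zeta L\sigma=\mu\sigma/2$ on $Y$. The problem $\mathrm{VI}(\hat F+\lambda_{q+1}\mathrm{Id},Y)$ has a solution, because the mapping is continuous and $Y$ is convex and compact \cite{FP}. The players select a solution $z_{q+1}$ by a common rule. Adding its variational inequality to that for $x_{\lambda_{q+1}}$ gives
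\[
\mu\|z_{q+1}-x_{\lambda_{q+1}}\|^2\le\ip{F^\sigma(z_{q+1})-\hat F(z_{q+1})}{z_{q+1}-x_{\lambda_{q+1}}} .
\]
Hence $\|z_{q+1}-x_{\lambda_{q+1}}\|\le\sigma/2$, as required.

After $O(\sqrt{\gamma n}\log(\gamma n))$ steps we have $\lambda_q\le\mu/16$. Then \eqref{eq:path} gives $\|z_q-x^*\|\le\sigma/2+1/8+1/8\le1/2$.
\end{proof}

Theorem~\ref{th:strong} concerns communication only. We do not claim that its local computations are efficient. Comparing it with Corollary~\ref{cor:tight}, we obtain the separation.

\begin{corollary}\label{cor:sep}
Let the graph be balanced, $\eps\le\eps_0$, $n\ge Cb^2$, $4\le\gamma\le\sqrt n/b^2$ and $M\ge C\gamma^2n^4\log n$. Then
\[
\Tr(\eps)\ge\frac{c\sqrt\gamma}{\log n}\,\Ts(\eps).
\]
For example, if $M=n^6$, $\eps=\eps_0$, $\gamma=\sqrt n/b^2$ and $n$ is large, then $\Tr(\eps)=\Theta(Dn/\log^2n)$, whereas $\Ts(\eps)=O(Dn^{3/4})$.
\end{corollary}

\section{Conclusion}

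We proved a round lower bound for restricted strongly monotone games with scalar actions that limits only the length of the messages. Under the conditions of Corollary~\ref{cor:tight}, it is sharp up to a constant on balanced graphs when $\gamma\le\sqrt n/b^2$, and it grows to order $Dn\log(1/\eps)/b^2$ at the end of this range. With messages of polynomial length, strongly monotone games need polynomially fewer rounds there. Thus, in this model, the relaxation to restricted strong monotonicity has a cost that the usual convergence proofs do not reveal. For larger $\gamma$, our bounds differ by a factor of order at most $b^2\log(\gamma n)$. On graphs that are not balanced, such as expanders of bounded degree, they also differ in the dependence on the graph. The lower bound does not apply to the merely monotone games that are also studied in \cite{TN}.

\appendix

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

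Choose all signs independently and uniformly. By Hoeffding's inequality and a union bound, (a) fails with probability at most $4^\ell e^{-\ell^2/8}<1/2$.

For (b), let $V$ be the $d\times\ell$ matrix formed by $\ell$ given codewords. The unit spheres of $\R^d$ and $\R^\ell$ have $1/4$-nets of at most $9^d$ points each. The operator norm of $V$ is at most twice the maximum of $\ip y{Vz}$ over pairs of net points \cite[Chapter~4]{Ver}. For a fixed pair, $\ip y{Vz}>4$ has probability at most $e^{-8d}$, again by Hoeffding's inequality. There are at most $B^\ell=2^d$ choices of $V$. So (b) fails with probability at most $(162e^{-8})^d<1/2$. \qed

\section{Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}

By adding idle phases, we may assume that the guess is sent as a message in phase $t-1$. Let $X_q$ consist of the messages of phases $1,\dots,q$ and the pointers $s_1,\dots,s_q$. Fixing the value of $X_q$ imposes one condition on the odd tables and a separate condition on the even tables. Hence the two inputs are independent given $X_q$. Let $\epsilon_q$ be the expected total variation distance between the law of $s_{q+1}$ given $X_q$ and the uniform law. Then $\epsilon_0=0$.

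Fix $q\le t-2$. Call the owner of $f_{q+1}$ Alice and the owner of $f_{q+2}$ Bob. Let $Y$ consist of $X_q$ and Bob's message in phase $q+1$. The inputs are still independent given $Y$, and $s_{q+1}$ has the same law given $Y$ as given $X_q$. Let $\theta(Y,s)\in[0,1]$ be the total variation distance between the law of $f_{q+2}(s)$ given $Y$ and the uniform law.

To obtain $X_{q+1}$ from $Y$, we add Alice's message and $s_{q+1}$. Given $Y$, both are functions of Alice's input, so they do not change the law of Bob's input. Therefore
\[
\epsilon_{q+1}=\E\sum_s\Pr(s_{q+1}=s\mid X_q)\,\theta(Y,s)\le\epsilon_q+\frac1B\sum_s\E\,\theta(Y,s).
\]
The entries $f_{q+2}(s)$ are independent. So the sum over $s$ of their mutual informations with $Y$ is at most the entropy of $Y$, which is at most $K(2Q+\ell)\ln2\le4KQ$ nats. The inequalities of Pinsker and Jensen now give
\[
\epsilon_{q+1}\le\epsilon_q+\sqrt{2KQ/B}.
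\]
The guess is a function of $X_{t-1}$. It is therefore correct with probability at most $1/B+\epsilon_{t-1}\le1/B+K\sqrt{2KQ/B}$. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

By Lemma~\ref{lem:restart}, we assume $\|F(0)\|_\infty\le L$ and aim at accuracy $1/2$. Put $\kappa=\gamma\sqrt n\ge\sqrt2$. The mapping $F$ is $\sqrt nL$-Lipschitz. By \eqref{eq:rsm} and the equilibrium condition,
\begin{equation}\label{eq:minty}
\ip{F(y)}{y-x^*}\ge\mu\|y-x^*\|^2\qquad\text{for all }y\in\Om .
\end{equation}

\emph{Extragradient.} Let $\alpha=1/(2\sqrt nL)$, $y=\mathcal P_\Om(x-\alpha F(x))$ and $x^+=\mathcal P_\Om(x-\alpha F(y))$. The two projection inequalities give
\begin{align*}
\|x^+-x^*\|^2&\le\|x-x^*\|^2-\|x-y\|^2-\|x^+-y\|^2\\
&\qquad+2\alpha\ip{F(x)-F(y)}{x^+-y}-2\alpha\ip{F(y)}{y-x^*}\\
&\le\|x-x^*\|^2-\tfrac34\|x-y\|^2-\tfrac1\kappa\|y-x^*\|^2\\
&\le\big(1-\tfrac1{2\kappa}\big)\|x-x^*\|^2 .
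\end{align*}
Player $i$ computes $y_i$ and later $x_i^+$. It rounds each of them toward zero to a multiple of $\theta/\sqrt n$ and floods the result. The rounded points stay in $\Om$, and the two roundings move $x^+$ by at most $2\theta$. After $q$ iterations from $0$, the error is at most $e^{-q/(4\kappa)}+8\kappa\theta$. With $\theta=1/(32\kappa)$, it suffices to run $O(\kappa)$ iterations of $2D$ rounds, with messages of $O(n\log(\gamma n))$ bits.

\emph{Center of gravity.} The set $\Om$ has diameter at most $2\sqrt n$, and $\|F\|\le2nL$ on $\Om$. Let $\theta=c(\gamma n)^{-3}$. The players keep a common convex body, initially $\Om$. At its centroid $x$, they flood the coordinates of a vector $g$ with $\|g-F(x)\|\le\theta nL$. This takes $O(n\log(\gamma n))$ bits. They stop if $g=0$. Otherwise they discard all points $z$ with $\ip g{x-z}<0$.

By Gr\"unbaum's theorem \cite{Gru}, a cut through the centroid keeps at most the fraction $1-1/e$ of the volume. The set $x^*+\theta(\Om-x^*)$ has the fraction $\theta^n$ of the volume of $\Om$. So within $O(n\log(1/\theta))$ steps, some centroid $x$ and some point $z$ of this set satisfy $\ip g{x-z}\le0$. By \eqref{eq:minty},
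\begin{equation}\label{eq:good}
\mu\|x-x^*\|^2\le\ip{F(x)-g}{x-z}+\ip{F(x)}{z-x^*}\le6\theta n^{3/2}L .
\end{equation}

To select a good centroid, consider the residual $R(x)=\|x-y\|$, where $y=\mathcal P_\Om\big(x-F(x)/(\sqrt nL)\big)$. It satisfies $R(x)\le3\|x-x^*\|$. Conversely, \eqref{eq:minty} and the projection inequality give
\[
\mu\|y-x^*\|^2\le\ip{F(y)}{y-x^*}\le2\sqrt nL\,R(x)\,\|y-x^*\| ,
\]
so that $\|x-x^*\|\le(1+2\kappa)R(x)$. The players know $R$ at each centroid to within $\theta\sqrt n$, and they choose the centroid with the least estimate. By \eqref{eq:good}, its distance to $x^*$ is at most
\[
(1+2\kappa)\Big(3\sqrt{6\theta\gamma n^{3/2}}+2\theta\sqrt n\Big).
\]
This is at most $1/2$ when $c$ is small enough. \qed

\end{document}
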